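# Asymptotically Optimal Estimation of Unions and Intersections from Streaming MinCount Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A running counter halves the variance of a MinCount sketch on one stream. We determine what such counters are worth when several sketches are combined to estimate a union, an intersection, or another set expression. We find the exact local asymptotic minimax risk, and estimators attaining it, both for independently shuffled streams and for worst-case stream orders. We assume an ideal hash and a fixed number of streams of comparable cardinality, each with a positive fraction of items of its own. The sketch sizes are comparable and tend to infinity while remaining small relative to the streams. For two independently shuffled, overlapping streams sampled at different rates, we disprove Ting's conjecture that his pseudo-likelihood estimator is efficient. On independently shuffled streams, $d$ power-sum counters per sketch reduce the optimal variance by a factor of at most $(d+1)^2$, and many nearly identical sets approach this factor.

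**CCS Concepts:** Mathematics of computing → Probabilistic algorithms; Theory of computation → Sketching and sampling.

**Keywords:** distinct counting; bottom-$k$ sketches; asymptotic efficiency

## 1. INTRODUCTION

Suppose that $m$ streams are summarized separately with a common hash function, and let $A_1,\dots,A_m$ be their sets of distinct items. A query that arrives later asks for the size of a set such as $A_1\cup A_2$ or $(A_1\cap A_2)\setminus A_3$. Such queries arise when logs are processed on many machines or pre-aggregated for OLAP. We seek the most accurate answer that the summaries allow, including the constant in the variance.

For one stream with $n$ distinct items, adding a running counter to the $k$ smallest hashes lowers the variance from about $n^2/k$ to $n^2/2k$ [2, 15]. Ting [16] carried part of this gain over to unions and intersections. He proved that a family of component estimators is consistent, and he conjectured that a pseudo-likelihood estimator for two sets is asymptotically efficient. The obstacle to an optimality theorem is that the counters depend on the unknown orders of the streams and have no tractable joint likelihood.

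This paper supplies such a theorem under the assumptions listed in the abstract and made precise in section 4. For every set expression, we identify the optimal risk as the value of a least-squares problem. We give estimators that attain it for independent random orders and for worst-case orders. The matching lower bounds cover all estimators, including those that read the counters to infinite precision.

Three consequences follow. The pseudo-likelihood conjecture is false for two independently shuffled, overlapping streams with different limiting thresholds. One counter per sketch strictly lowers the optimal risk of every query of non-negligible size, even under worst-case orders, whereas the simple re-weighted estimator of [16] can do worse than ignoring the counters. Finally, for many independent permutations of one set, the variance $n^2/3k$ obtained in [16] falls to $n^2/4k$ with the same sketches, and to $n^2/((d+1)^2k)$ with $d$ counters.

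## 2. EXISTING METHODS

Most estimators for set expressions use no counters. Beyer et al. [1] work with the sketch of the union. Cohen and Kaplan [3] recover hashes that this sketch discards, and Dasgupta et al. [5] analyze a general class of threshold rules. Likelihood methods for other order-independent sketches appear in [4, 8]. Exactly known set sizes are exploited in [3, 11], and Kang et al. [9] relate likelihood methods for sketches to control variates.

Pettie, Wang and Yin [12] prove that the running estimator is optimal on a single stream among unbiased, duplicate-insensitive schemes. That estimator is usually regarded as lost on merging [10]. The closest work is therefore [16]. We know of no earlier efficiency bound for estimators that combine the counters of several streams. Our contribution concerns sketches with counters, and the counter-free case serves as a baseline.

Several ideas below are borrowed. Writing the counter as a sum over evicted hashes, and noticing that the orders affect covariances, come from [2, 16]. Lemma 2 is a case of the hazard-rate isometry in [7]. Correcting an inverse-probability estimator by projection is standard for missing data [14]. The smoothing argument in section 7 is a form of the superstructure method [6].

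## 3. STREAMING MINCOUNT WITH COUNTERS

Sketch $i$ stores the $k_i$ smallest hashes seen in stream $i$. An item is *inserted* if it is stored on its first arrival, and *evicted* if it is later removed. The sketch also keeps $d$ counters,
$$H_{ir}=\sum_{x\text{ evicted from sketch }i}h(x)^{-r},\qquad r=1,\dots,d.$$

The case $d=0$ is MinCount. The case $d=1$ is Streaming MinCount, whose running estimate is $k_i+H_{i1}$. The case $d=2$ adds the usual running variance estimate $H_{i2}-H_{i1}$ [12, 15]. Thus $d\le2$ requires no new data structure.

## 4. NOTATION AND ASSUMPTIONS

The hashes are independent and uniform on $(0,1)$, and the streams do not depend on them. The *type* of $x$ is $T(x)=\{i:x\in A_i\}$, and $n_T$ counts the items of type $T$. A query is a collection $E$ of nonempty types. Its answer is $n_E=\sum_{T\in E}n_T$.

We fix $m$ and $d$ and take scale parameters $k\to\infty$ and $N/k\to\infty$ such that
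$$k_i/k\to\kappa_i\in(0,\infty),\qquad n_T/N\to a_T<\infty,\qquad \alpha_i:=\sum_{T\ni i}a_T>0.$$
Put $a_E=\sum_{T\in E}a_T$. Items of type $\{i\}$ are *private*. The optimality results assume
$$a_{\{i\}}>0\quad\text{for every }i.\tag{P}$$
For two sets, (P) is also assumed in [16].

Let $s_0=k/N$ and call $s(x)=s_0/h(x)$ the *level* of $x$. Levels have density $s_0s^{-2}$ on $(s_0,\infty)$. Sketch $i$ stores the items of $A_i$ whose level is at least a threshold $\hat\sigma_i$, the lowest stored level. By Chebyshev's inequality, $\hat\sigma_i\to\sigma_i:=\alpha_i/\kappa_i$ in probability. The largest of these values are written $\hat\sigma_{\max}$ and $\sigma_{\max}$.

If $x$ is the $j$th distinct item of stream $i$, its *position* there is $u_i(x)=j/|A_i|$. The vector $u(x)$ lies in the disjoint union $\Omega=\bigsqcup_T[0,1]^T$, so it records the type too. We also regard $E$ and the $A_i$ as subsets of $\Omega$. Let $\mu_N=N^{-1}\sum_x\delta_{u(x)}$.

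A *profile* is a measure on $\Omega$ that has mass $a_T$ on $[0,1]^T$ and makes each $u_i$ uniform on $A_i$. The set $\mathcal M(a)$ of profiles is convex and weakly compact, and it contains every weak limit of $\mu_N$. For independent uniformly random orders, $\mu_N$ converges in probability to the profile $\mu_{\rm ind}$ that is uniform on each cube.

## 5. STATISTICAL EFFICIENCY

We use the local minimax criterion, which does not require unbiasedness. Let $\ell_C(z)=\min(z^2,C)$, and let $\mathcal N_C$ be the set of count vectors with $|n_T-Na_T|\le Ca_TN/\sqrt k$ for all $T$. The *risk* of a sequence of estimators is
$$\lim_{C\to\infty}\limsup_{k\to\infty}\ \sup_{\mathcal N_C}\ \mathbb E\,\ell_C\!\left(\frac{\sqrt k}{N}(\hat n-n_E)\right).$$
For random orders, the expectation includes the permutations. For worst-case orders, the supremum includes them.

Let $O(s)=\{i:\sigma_i\le s\}$, and call $T\cap O(s)$ the *pattern* at level $s$. In the limit, this is the set of sketches that store an item of that type and level. Let $\Pi_s$ be the orthogonal projection in $L^2(\mu)$ onto the functions of the pattern that vanish on the empty pattern. Define the prefix indicators
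$$p_i(u,s)=1[i\in T,\ \sigma_iu_i\le s].$$
The optimal constants are
$$V_d(\mu)=\min_{\lambda}\int_0^\infty\Big\|(1-\Pi_s)\Big(1_E-\sum_i\lambda_i(s)p_i(\cdot,s)\Big)\Big\|_{L^2(\mu)}^2ds,\qquad V_d^*=\sup_{\mu\in\mathcal M(a)}V_d(\mu),\tag{1}$$
where each $\lambda_i$ is a polynomial of degree less than $d$. For $d=0$ we have $\lambda=0$, and the value $V_0$ is the same for all profiles.

**THEOREM 1.** *Assume (P). For every query $E$, the smallest risk of an estimator based on the $m$ sketches is*

*(a) $V_d(\mu_{\rm ind})$ for independent uniformly random orders;*

*(b) $V_d^*$ for worst-case orders.*

*The optimal estimators use only the sketches. The lower bounds hold even for randomized estimators that are given $N$ and $a$.*

Section 6 proves the upper bounds and section 7 the lower bounds.

## 6. CONTROL VARIATE ESTIMATORS

We start from the usual estimate based on the common sample and subtract statistics that estimate zero. Some come from the stored hashes and the others from the counters.

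### 6.1 Control variates

For a bounded function $f$ that vanishes at large levels, define
$$Jf(s)=\int_{s_0}^sf(r)\,dr-sf(s).$$

**LEMMA 2.** *For such functions,*
$$\int_{s_0}^\infty Jf\,\frac{ds}{s^2}=0,\qquad \int_{s_0}^\infty Jf_1\,Jf_2\,\frac{ds}{s^2}=\int_{s_0}^\infty f_1f_2\,ds.$$

PROOF. With $F(s)=\int_{s_0}^sf$, we have $Jf/s^2=-(F/s)'$ and $(Jf)^2/s^2=f^2-(F^2/s)'$ almost everywhere. Integrate and polarize. □

For a function $f(u,s)$, let $J$ act on $s$ and put
$$X(f)=k^{-1/2}\sum_xJf(u(x),s(x)).$$
By lemma 2, this is a sum of independent centered terms with total variance $\int\!\int_{s_0}^\infty f^2\,ds\,d\mu_N$. For a function of $s$ alone, put
$$W_T[f]=\sum_{T(x)=T}Jf(s(x)).$$
The next lemma lets us use integrands that depend on the data.

**LEMMA 3.** *Let $\hat f$ be a random function supported in a fixed interval $[0,M]$, with supremum norm and total variation $O_P(1)$. If $\|\hat f\|_1\to0$ in probability, or if $a_T=0$, then $W_T[\hat f]=o_P(\sqrt k)$.*

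PROOF. $W_T[\hat f]$ is the Stieltjes integral of $\hat f$ against
$$W(s)=s\,\#\{x:T(x)=T,\ s(x)\ge s\}-s_0n_T,\qquad s\ge s_0.$$
This is a martingale, since $P(s(x)\ge s'\mid s(x)\ge s)=s/s'$ for $s'\ge s$. If $a_T=0$, Doob's inequality gives $\sup_{s\le M}|W|=o_P(\sqrt k)$, and integration by parts finishes the proof.

In general, an increment over an interval of length $\delta$ is a sum of bounded independent centered terms with total variance $O(k\delta)$. Its fourth moment is $O(k^2\delta^2+k\delta)$. Let $W^\delta$ interpolate $W$ linearly on a grid of mesh $\delta$. Doob's inequality on each cell gives
$$\mathbb E\|W-W^\delta\|_\infty^4=O(k^2\delta+k).$$
Integration by parts gives
$$|W_T[\hat f]|\le \operatorname{Lip}(W^\delta)\|\hat f\|_1+O_P(1)\|W-W^\delta\|_\infty .$$
For fixed $\delta$, the first term is $o_P(\sqrt k)$. Now let $\delta\to0$. □

For a polynomial $\lambda$ of degree less than $d$, the counters determine
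$$Y_i(\lambda)=k_i\int_{s_0}^{\hat\sigma_i}\lambda(s)\,ds-\sum_{x\text{ evicted from }i}s(x)\lambda(s(x)).$$
To first order, this is also a sum of independent terms.

**LEMMA 4.** *For fixed $\lambda$,*
$$k^{-1/2}Y_i(\lambda)=X(\lambda p_i1_{s<\sigma_i})+o_P(1).$$
*This remains true if the positions on the right are replaced by numbers in $[0,1]$ that are independent of the hashes and uniformly within $o(1)$ of the true positions.*

PROOF. Fix $M>\sigma_{\max}$, set $\lambda=0$ on $[M,\infty)$, and write $\Lambda(s)=\int_{s_0}^s\lambda$. Let $L_x$ be the threshold of sketch $i$ just before $x$ first arrives, with $L_x=s_0$ if the sketch is not full. The item is inserted exactly when $s(x)>L_x$. If the sketch is full, the insertion evicts the item of level $L_x$. Hence, when $\hat\sigma_i<M$,
$$\begin{aligned}
\sum_{x\in A_i}J[\lambda1_{s\ge L_x}](s(x))
&=\sum_{x\text{ inserted}}\big(\Lambda(s(x))-s(x)\lambda(s(x))\big)-\sum_{x\text{ evicted}}\Lambda(s(x))\\
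&=Y_i(\lambda)+\sum_{T\ni i}W_T[\lambda1_{s\ge\hat\sigma_i}].
\end{aligned}\tag{2}$$

Replace $L_x$ by $\sigma_iu_i(x)$ on the left. Since $L_x$ depends only on earlier hashes, lemma 2 shows that the errors are martingale differences. Their total variance is at most
$$s_0\|\lambda\|_\infty^2\sum_{x\in A_i}\mathbb E\min\{M,|L_x-\sigma_iu_i(x)|\}.$$
Items with $u_i(x)<\eta$ contribute $O(\eta k)$. For the others, $L_x$ is the $k_i$th largest of $(u_i(x)+o(1))|A_i|$ independent levels. Chebyshev's inequality then gives $L_x-\sigma_iu_i(x)\to0$ in probability, uniformly in $x$. As $\eta>0$ is arbitrary, the total variance is $o(k)$.

On the right of (2), lemma 3 lets us replace $\hat\sigma_i$ by $\sigma_i$. The claim follows because $p_i=1_{A_i}$ for $s\ge\sigma_i$. □

### 6.2 The estimator and its limit

*Weights* $w=(\lambda,\psi)$ consist of polynomials $\lambda_i$ of degree less than $d$ and bounded functions $\psi_T(s)$. We require that $\psi_T(s)$ depend on $T$ only through $T\cap O(s)$, and that it vanish if this pattern is empty or $s\ge\sigma_{\max}$. Define
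$$\varphi_w(u,s)=1_E(u)1_{s<\sigma_{\max}}-\sum_i\lambda_i(s)p_i(u,s)1_{s<\sigma_i}-\psi_T(s),\qquad R(w,\mu)=\int\!\!\int_0^\infty\varphi_w^2\,ds\,d\mu.$$
Minimizing over $\psi$ shows that $V_d(\mu)=\min_wR(w,\mu)$.

Let $\hat w$ be weights defined with the observed thresholds in place of the $\sigma_i$. Our estimator is given by
$$s_0\hat n=\hat\sigma_{\max}\,\#\{x:T(x)\in E,\ s(x)\ge\hat\sigma_{\max}\}-\sum_iY_i(\hat\lambda_i)-\sum_TW_T[\hat\psi_T].\tag{3}$$
It is a function of the sketches. The type of an item is known if its level is at least $\hat\sigma_{\max}$. An item's contribution to the last sum depends only on its level and on the sketches that store it, and is zero if none does.

We write $\hat w\to w$ when the following hold in probability:

- the coefficients of $\hat\lambda$ converge to those of $\lambda$;
- the functions $\hat\psi_T$ and $\psi_T$ are bounded in supremum norm and total variation;
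- $\|\hat\psi_T-\psi_T\|_1\to0$ whenever $a_T>0$.

**THEOREM 5.** *If $\mu_N\to\mu$ and $\hat w\to w$ for deterministic $w$, then*
$$\frac{\sqrt k}{N}(\hat n-n_E)\ \Rightarrow\ \mathrm{Normal}(0,R(w,\mu)).$$
*Assumption (P) is not needed.*

PROOF. The first term of (3) equals $s_0n_E+\sum_{T\in E}W_T[1_{s<\hat\sigma_{\max}}]$. Lemmas 3 and 4 therefore show that the normalized error is $X(\varphi_w)+o_P(1)$. The summands of $X(\varphi_w)$ are independent, centered and $O(k^{-1/2})$. Their total variance tends to $R(w,\mu)$ because $u\mapsto\int\varphi_w^2\,ds$ is continuous. Lindeberg's theorem applies. □

### 6.3 Optimal weights

For given $\lambda$ and $s<\sigma_{\max}$, the best choice of $\psi$ is
$$\psi(s)=\Pi_s\Big(1_E-\sum_{i\notin O(s)}\lambda_i(s)p_i\Big),\tag{4}$$
which we take to be zero on patterns of mass zero. What remains is the quadratic $V_0-2b^\top\lambda+\lambda^\top G\lambda$ in the coefficients of $\lambda$. For $0\le q,r<d$,
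$$b_{iq}=\int_0^\infty s^q\langle(1-\Pi_s)1_E,p_i\rangle\,ds,\qquad G_{iq,jr}=\int_0^\infty s^{q+r}\langle(1-\Pi_s)p_i,p_j\rangle\,ds.\tag{5}$$
These formulas make sense for any finite measure $\nu$ on $\Omega$ and any positive thresholds $\sigma'$. When $G$ is invertible, let $w(\nu,\sigma')$ denote the weights given by $\lambda=G^{-1}b$ and (4).

**LEMMA 6.** *Assume (P) and let $\mu\in\mathcal M(a)$. Then $G$ is positive definite. If $\nu\to\mu$ weakly and $\sigma'\to\sigma$, then $w(\nu,\sigma')\to w(\mu,\sigma)$, and the minimum values converge.*

PROOF. Private items of stream $i$ have the empty pattern for $s<\sigma_i$. Hence
$$\lambda^\top G\lambda\ge\sum_i\int_0^{\sigma_i}\lambda_i(s)^2\,\mu(T=\{i\},\ \sigma_iu_i\le s)\,ds.$$
By (P), the mass in the integrand is positive for $s$ near $\sigma_i$. So the right side vanishes only if $\lambda=0$.

Fix $s\notin\{\sigma_1,\dots,\sigma_m\}$. The patterns at $s$ for $\sigma'$ and $\sigma$ eventually agree. The quantities in (4) and (5) are built from masses of sets specified by a type and at most two inequalities $\sigma_i'u_i\le s$. These masses converge because the marginals of $\mu$ have no atoms. A pattern whose mass tends to zero contributes at most that mass to each projected inner product. Dominated convergence now gives convergence of $V_0$, $b$ and $G$, and $L^1$ convergence of $\psi_T$ when $a_T>0$.

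Between consecutive thresholds, $\psi_T$ is a constant minus a sum of the polynomials $\lambda_i$ times monotone functions with values in $[0,1]$. This bounds its supremum and its variation. □

**LEMMA 7.** *Assume (P). The supremum $V_d^*$ is attained, and all maximizers have the same weights $w^*$ up to null sets. These weights satisfy $R(w^*,\mu)\le V_d^*$ for every $\mu\in\mathcal M(a)$, and they depend continuously on $(a,\sigma)$.*

PROOF. Compactness and lemma 6 give a maximizer $\mu^*$. Let $w^*=w(\mu^*,\sigma)$. For another profile $\mu$, let $w_t$ be optimal for $(1-t)\mu^*+t\mu$. Since $R$ is linear in the measure,
$$V_d^*\ge(1-t)R(w_t,\mu^*)+tR(w_t,\mu)\ge(1-t)V_d^*+tR(w_t,\mu).$$
Thus $R(w_t,\mu)\le V_d^*$, and letting $t\to0$ gives $R(w^*,\mu)\le V_d^*$. If $\mu$ is also a maximizer, then $w^*$ minimizes $R(\cdot,\mu)$, so the weights agree.

Now let $(a',\sigma')\to(a,\sigma)$. Rescale $\mu^*$ on each cube to mass $a'_T$, using the uniform measure where $a_T=0$. Then transform each coordinate $u_i$ by its distribution function on $A_i$. These continuous maps tend uniformly to the identity, so we obtain profiles in $\mathcal M(a')$ that converge to $\mu^*$. By lemma 6, every weak limit of maximizers for $(a',\sigma')$ is therefore a maximizer for $(a,\sigma)$. A second use of lemma 6 gives convergence of the weights. □

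The common sample gives the consistent estimates
$$\hat a_T=\frac{\hat\sigma_{\max}}{k}\,\#\{x:T(x)=T,\ s(x)\ge\hat\sigma_{\max}\}.$$
Let $\hat n_{\rm ind}$ be (3) with the optimal weights for the independent profile with masses $\hat a$ and thresholds $\hat\sigma$. Let $\hat n_{\rm wc}$ use $w^*(\hat a,\hat\sigma)$ instead. Use zero weights on the event, of vanishing probability, that these are undefined. Rescaling all levels or all masses leaves both estimators unchanged, so they can be computed without knowing $N$.

A third estimator is available if each sketch also lists its stored hashes in order of insertion. Estimate $u_i(x)$ by the rank of $x$ in list $i$ divided by $k_i$. Let $\hat\mu$ put mass $\hat\sigma_{\max}/k$ at the estimated position vector of each item of level at least $\hat\sigma_{\max}$. Let $\hat n_{\rm ord}$ use $w(\hat\mu,\hat\sigma)$.

**THEOREM 8.** *Assume (P). The risk of $\hat n_{\rm ind}$ for independent random orders is $V_d(\mu_{\rm ind})$. The risk of $\hat n_{\rm wc}$ for worst-case orders is at most $V_d^*$. Whenever $\mu_N\to\mu$, the normalized error of $\hat n_{\rm ord}$ converges to $\mathrm{Normal}(0,V_d(\mu))$.*

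PROOF. For the first claim, condition on the orders and apply lemma 6 and theorem 5 along any sequence of count vectors in $\mathcal N_C$. For the second, every sequence of instances has a subsequence on which $\mu_N$ converges, and lemma 7 and theorem 5 apply there.

For the third, the items in sketch $i$ form a uniform $k_i$-subset of $A_i$. Their scaled ranks therefore approximate their positions uniformly. With probability tending to one, the common sample lies between the Bernoulli samples at levels $\sigma_{\max}\pm\eta$, for any small fixed $\eta$. The law of large numbers gives $\hat\mu\to\mu$ in probability. Apply lemma 6 and theorem 5. □

## 7. LOWER BOUNDS

A normal limit for the counters does not by itself give a lower bound, because their low-order digits might carry information. We first show that they do not. We then compare the problem with a model whose likelihood is explicit.

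Call a profile *locally shuffled* if there is an $\varepsilon\in(0,1]$ with two properties:

- The profile is unchanged when each coordinate below $\varepsilon$ is independently redrawn uniformly on $(0,\varepsilon)$.
- The mass $\beta_i=\mu(T=\{i\},\ u_i<\varepsilon)$ is positive for every $i$.

Under (P), $\mu_{\rm ind}$ is locally shuffled. Fix a locally shuffled profile $\mu$. To *draw orders from $\mu$*, give each item an independent vector $u$ from $\mu(\cdot\mid T)$ and sort stream $i$ by $u_i$.

Distances between laws in this section are in total variation unless stated otherwise. We use two standard facts.

**(F1)** The distance between Poisson processes with intensities $\nu,\nu'$ is at most $(\int(\sqrt{d\nu}-\sqrt{d\nu'})^2)^{1/2}$. The same bound holds for product laws, with the integral summed over the factors.

**(F2)** Let $\epsilon$ be an independent random vector with a fixed density. If $Z-Z'\to0$ in probability, the laws of $(S,Z+\epsilon)$ and $(S,Z'+\epsilon)$ are $o(1)$ apart for any $S$. If two tight sequences of laws approach each other in the bounded Lipschitz metric, their convolutions with the law of $\epsilon$ are $o(1)$ apart. Both claims follow from continuity of translation in $L^1$.

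### 7.1 Two Poisson models

Let $\varphi=\varphi_{w(\mu,\sigma)}$ and $V=V_d(\mu)$. We may assume $V>0$. The normal equations of the least-squares problem are
$$\int_Q\varphi(u,s)\,\mu(du)=0,\qquad \int\!\!\int_0^{\sigma_i}\varphi\,s^{r-1}p_i\,ds\,d\mu=0.\tag{6}$$
Here $Q\subset\Omega$ is the set with a given nonempty pattern at level $s$, and $1\le r\le d$.

Let $g(u)=g_T$ be the $\mu$-average of $\int_0^\infty\varphi\,ds$ over type $T$, with $g_T=0$ if $a_T=0$. Let $f=J\varphi$. By (6),
$$\sum_{T\in E}a_Tg_T=\int\!\!\int\varphi1_E\,ds\,d\mu=\int\!\!\int\varphi^2\,ds\,d\mu=V.\tag{7}$$

Put $\rho=\mu(du)s^{-2}ds$ on $\{s>s_0\}$. For fixed real $\theta$ and large $k$, let $P_\theta$ and $Q_\theta$ be the laws of Poisson processes of items $(u,s)$ with respective intensities
$$k(1+\theta g/\sqrt k)\rho\qquad\text{and}\qquad k(1+\theta f/\sqrt k)\rho.$$

Under $P_\theta$, the counts $n_T$ are Poisson with means $Na_T(1+\theta g_T/\sqrt k)$. Given the counts, the hashes are uniform and the orders are drawn from $\mu$. Since $\sqrt N=o(N/\sqrt k)$, equation (7) gives
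$$\frac{\sqrt k}{N}(n_E-Na_E)\to\theta V\quad\text{in }P_\theta\text{-probability}.\tag{8}$$
By the Glivenko–Cantelli theorem, the drawn coordinates approximate the true positions uniformly. So lemma 4 applies under $P_\theta$.

### 7.2 Smoothing the counters

Let $S$ denote the stored hashes, and let $Z\in\mathbb R^{md}$ be the vector of normalized counters $Z_{ir}=k^{-1/2}s_0^rH_{ir}$. This subsection is unnecessary when $d=0$.

**LEMMA 9.** *There are an invertible matrix $\Gamma$ and a constant $K$, both independent of $\theta$, with the following property. Fix $\delta\in(0,1)$, and let $y$ be independent and uniform on the ball of radius $\delta$ in $\mathbb R^{md}$. Under $P_\theta$, the laws of $(S,Z)$ and $(S,Z+\Gamma y)$ are at most $K\delta+o(1)$ apart.*

PROOF. Call the items with $u_i<\varepsilon$ the *head* of stream $i$. Condition on all types, levels and head memberships, and on all coordinates that are at least $\varepsilon$. The heads are then in independent uniform orders.

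The item with the $j$th highest level in head $i$ is inserted exactly when it is among the first $k_i$ of the top $j$ to arrive. The sequential ranks of a uniform permutation are independent and uniform [13]. Hence the insertion indicators are independent, with probabilities $\min(1,k_i/j)$.

Let $\omega$ consist of the conditioned data and these indicators. It determines $(S,Z)$. At the end of head $i$, the sketch holds the head's top $k_i$ items, and all other inserted items have been evicted. The rest of the stream is recorded in $\omega$.

Consider the window of levels $I_i=[\varepsilon\sigma_i/4,\varepsilon\sigma_i/2]$. Uniformly in this window, a head item of level $s$ has rank $(1+o_P(1))k_i\varepsilon\sigma_i/s$. Its insertion probability is thus $s/(\varepsilon\sigma_i)+o_P(1)$. Choose smooth functions $v_{i1},\dots,v_{id}$ supported in the interior of $I_i$ such that the matrix
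$$\Gamma^{(i)}_{rl}=\frac{\beta_i}{\varepsilon\sigma_i}\int r s^{r-2}v_{il}(s)\,ds$$
is invertible. This is possible because the functions $s^{r-2}$ are linearly independent. Let $\Gamma$ be block diagonal with these blocks.

Form $\omega^y$ by moving each private item in head $i$ from level $s$ to
$$s+k^{-1/2}\sum_ly_{il}v_{il}(s),$$
while keeping every insertion indicator attached to its item. For large $k$, this map is a diffeomorphism of $I_i$.

*The law changes little.* Fix $|y|\le\delta$. The intensity of the moved items changes by a factor $1+O(\delta/\sqrt k)$ on a region of mass $O(k)$. By (F1), this costs $O(\delta)$.

Given the new levels, the indicators have the probabilities of the old ranks instead of the new ones. Only the $O(k)$ head items in the windows change rank. Each can cross only items within distance $O(\delta/\sqrt k)$. By Chernoff and union bounds, with probability tending to one, all ranks change by $O(\delta\sqrt k)$. The affected probabilities then lie in $[1/5,3/5]$ and change by $O(\delta/\sqrt k)$. By (F1), this also costs $O(\delta)$. So the laws of $\omega$ and $\omega^y$ are $O(\delta)+o(1)$ apart, uniformly in $y$.

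*The counters shift almost linearly.* With probability tending to one, all moved items lie below the top $k_i$ of their head. They occur in no other stream. Hence $S$ and all evictions after the heads are unchanged, and $Z$ becomes $Z+F(y)$ with $F(0)=0$.

The derivative of $F$ is block diagonal. Its $(r,l)$ entry in block $i$ is $k^{-1}\sum rs^{r-1}v_{il}(s)+o_P(1)$, where the sum runs over the inserted private items of head $i$. The law of large numbers gives
$$\sup_{|y|\le\delta}\|DF(y)-\Gamma\|\to0\quad\text{in probability}.$$
Thus $F$ is injective on the ball with probability tending to one. By the change of variables formula, the conditional law of $F(y)$ given $\omega$ is $o_P(1)$ from the law of $\Gamma y$. Averaging over $y$ completes the proof. □

### 7.3 Comparing the models

Let $\eta\to0$ so slowly that, for each $\theta$, we have $\max_i|\hat\sigma_i-\sigma_i|<\eta$ with $P_\theta$-probability tending to one. Call an item *visible* if $T\cap O(s+\eta)\ne\emptyset$, and give it the *label* $(s,T\cap O(s+\eta))$. Let $D$ be the multiset of labels. On the event just described, $D$ determines $S$. The visible region has $\rho$-mass $O(1)$.

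Let $\xi$ be the vector of the functions $J[s^{r-1}p_i1_{s<\sigma_i}]$, and let $\Xi=k^{-1/2}\sum_x\xi(u(x),s(x))$. The functions $\xi,f,g$ are uniformly bounded. By lemma 2, $\xi$ and $f$ are also bounded in $L^2(\rho)$.

**LEMMA 10.** *For fixed $\theta$ and $\delta$, the laws of $(D,\Xi-\Gamma y)$ under $P_\theta$ and $Q_\theta$ are $o(1)$ apart.*

PROOF. Let a bar denote the $\rho$-conditional mean given the label, set to zero on invisible items. We first show that
$$\int\xi g\,d\rho=0,\qquad \int\xi f\,d\rho\to0,\qquad \|\bar f-\bar g\|_{L^2(\rho)}\to0.\tag{9}$$
The first claim follows from lemma 2, since $g$ does not depend on $s$. The second follows from lemma 2 and (6).

For the third, take $s$ farther than $\eta$ from every $\sigma_i$, and let $Q$ be the set with a given nonempty pattern at $s$. At each level $r\ge s$, $Q$ is a union of such sets, so $\int_Q\varphi(u,r)\mu(du)=0$. Therefore
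$$\int_Qf(u,s)\,\mu(du)=\int_Q\int_{s_0}^\infty\varphi\,dr\,d\mu=\int_Qg\,d\mu+O(s_0).$$
The remaining visible items have $\rho$-mass $O(\eta)$. This proves (9).

By (9) and (F1), the two laws of $D$ are $o(1)$ apart. It remains to compare conditional laws. Put $\zeta=\xi-\bar\xi$. Then $\Xi$ is a function of $D$ plus $k^{-1/2}\sum_x\zeta$. Let $\gamma$ be $\theta g$ or $\theta f$, according to the model.

Given $D$, the visible items are independent, and the invisible items form an independent Poisson process. At a visible item, $\zeta$ has conditional mean
$$\frac{k^{-1/2}\,\overline{\zeta\gamma}}{1+\bar\gamma/\sqrt k}.$$
By the law of large numbers, the conditional mean and covariance of $k^{-1/2}\sum_x\zeta-\sqrt k\int\zeta\,d\rho$ are
$$\int\zeta\gamma\,d\rho+o_P(1)\qquad\text{and}\qquad\int\zeta\zeta^\top d\rho+o_P(1).$$
Both are bounded. Since $\int\zeta\gamma\,d\rho=\int\xi\gamma\,d\rho-\int\bar\xi\bar\gamma\,d\rho$, equation (9) shows that they agree between the two models up to $o_P(1)$.

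Every summand is $O(k^{-1/2})$. Lindeberg's theorem, applied along subsequences on which these integrals converge, puts both conditional laws within $o_P(1)$ of the same normal law in the bounded Lipschitz metric. Now apply (F2). □

### 7.4 The minimax bound

We use this case of the Hájek–Le Cam theorem [17, Theorem 3.11.5]. Suppose that, under $Q_0$ and for each $\theta$,
$$\log(dQ_\theta/dQ_0)=\theta\Delta_k-\theta^2V/2+o_P(1),\qquad \Delta_k\Rightarrow\mathrm{Normal}(0,V).$$
Then any randomized statistics $U_k$ satisfy
$$\sup_{\Theta\text{ finite}}\liminf_k\max_{\theta\in\Theta}\mathbb E_{Q_\theta}\ell_C(U_k-\theta V)\ge\mathbb E\,\ell_C(\mathrm{Normal}(0,V)).\tag{10}$$

**THEOREM 11.** *If the orders are drawn from a locally shuffled profile $\mu$, every estimator has risk at least $V_d(\mu)$.*

PROOF. We have $\int f\,d\rho=0$ and $\int f^2d\rho\to V$. The log-likelihood ratio of $Q_\theta$ to $Q_0$ is therefore $\sum_x\log(1+\theta f/\sqrt k)$. As $f$ is bounded, a Taylor expansion gives the hypothesis of (10), with $\Delta_k=k^{-1/2}\sum_xf$.

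Given an estimator, let $U=\sqrt k(\hat n-Na_E)/N$. This is a randomized function of $(S,Z)$. By lemma 4, $Z=t(S)-\Xi+o_P(1)$ under $P_\theta$, where
$$t(S)_{ir}=k^{-1/2}k_i\int_{s_0}^{\hat\sigma_i}s^{r-1}ds.$$
Define $U'$ by applying the same randomized function to the hashes $S'$ recovered from $D$ and the counters $t(S')-\Xi+\Gamma y$. This definition does not involve $\theta$. By lemma 9, (F2) and lemma 10, the law of $U$ under $P_\theta$ is within $K\delta+o(1)$ of the law of $U'$ under $Q_\theta$.

Fix $C_0$. Applying (10) to $U'$ gives a finite set $\Theta$ such that
$$\liminf_k\max_{\theta\in\Theta}\mathbb E_{P_\theta}\ell_{C_0}(U-\theta V)\ge\mathbb E\,\ell_{C_0}(\mathrm{Normal}(0,V))-(C_0K+1)\delta.$$
By (8), $U-\theta V$ is the normalized error up to $o_P(1)$. For large $C$, the counts lie in $\mathcal N_C$ with probability tending to one under each of these $P_\theta$. Conditioning on the counts shows that the risk is at least the right side. Let $\delta\to0$ and then $C_0\to\infty$. □

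PROOF OF THEOREM 1. Theorem 8 gives both upper bounds. Theorem 11 with $\mu=\mu_{\rm ind}$ gives the lower bound in (a).

For (b), take a maximizer $\mu^*$, form $(1-\varepsilon)\mu^*+\varepsilon\mu_{\rm ind}$, and independently redraw every coordinate below $\varepsilon$. The resulting profile $\mu_\varepsilon$ is locally shuffled and tends to $\mu^*$ as $\varepsilon\to0$. The worst-case risk is at least the risk for orders drawn from $\mu_\varepsilon$, hence at least $V_d(\mu_\varepsilon)$. By lemma 6, this tends to $V_d^*$. □

## 8. PAIRWISE OPERATIONS

In this section $m=2$ and $c=a_{\{1,2\}}$.

### 8.1 The pseudo-likelihood conjecture

The pairwise likelihood and re-weighted estimators of [16] depend only on the two thresholds, the sizes of the sampled union and intersection, and the counters. Call these the *summary statistics*. They omit the values of the hashes that lie between the two thresholds. Those values are correlated with one of the counters, and omitting them has a cost.

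**THEOREM 12.** *Assume (P), $c>0$, $\sigma_1\ne\sigma_2$ and $d\ge1$, and let the orders be independent and uniformly random. For both the union and the intersection, every estimator based on the summary statistics has risk strictly greater than $V_d(\mu_{\rm ind})$. In particular, the pseudo-likelihood estimator is not asymptotically efficient.*

PROOF. Say $\sigma_2<\sigma_1$. Let $V'$ be the minimum of $R(w,\mu_{\rm ind})$ over weights whose $\psi$ is constant on $[\sigma_2,\sigma_1)$. This is a finite-dimensional least-squares problem, so the minimum is attained.

We first show that the risk is at least $V'$. Repeat section 7 with the residual $\varphi$ of this restricted problem, and give all visible items with levels in $(\sigma_2+\eta,\sigma_1-\eta)$ one common label. With probability tending to one, the labels still determine both thresholds and both sample sizes. Equation (7) holds with $V'$, and the second equation in (6) is unchanged.

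Only the third claim of (9), on the common label, needs a new check. Put $\Phi(s)=\int_{s_0}^s\int_{A_2}\varphi\,d\mu\,dr$. The normal equation for the constant $\psi$ gives $\Phi(\sigma_2)=\Phi(\sigma_1)=\int_{A_2}g\,d\mu+o(1)$. The $\rho$-integral of $f$ over the common label is
$$\frac{\Phi(\sigma_2+\eta)}{\sigma_2+\eta}-\frac{\Phi(\sigma_1-\eta)}{\sigma_1-\eta}=\Big(\frac1{\sigma_2}-\frac1{\sigma_1}\Big)\int_{A_2}g\,d\mu+o(1).$$
This equals the corresponding integral of $g$ up to $o(1)$, as required.

Now suppose that $V'=V_d(\mu_{\rm ind})$. Then the unique unrestricted optimum has constant $\psi$. With $\beta=\mu_{\rm ind}(E\cap A_2)/\alpha_2$, formula (4) reads
$$\psi(s)=\beta-\frac{c\,s\lambda_1(s)}{\alpha_2\sigma_1}\quad\text{on }[\sigma_2,\sigma_1).$$
This forces $\lambda_1=0$, and pointwise minimization then gives $\lambda_2=\beta$. For $0<s<\sigma_1$ we obtain
$$\int\varphi p_1\,d\mu_{\rm ind}=\frac{s}{\sigma_1}\Big(\mu_{\rm ind}(E\cap A_1)-\beta c\min(1,s/\sigma_2)\Big).$$
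The bracket is at least $\alpha_1-c$ for the union and at least $c(1-c/\alpha_2)$ for the intersection. Both are positive by (P), which contradicts (6). □

### 8.2 Explicit constants

Take $d=1$ and independent orders, and scale so that $\sigma_1=1$ and $\sigma_2=t\le1$. Write $e_i=\mu_{\rm ind}(E\cap A_i)$. Evaluating (5) gives $V_1(\mu_{\rm ind})=V_0-b^\top G^{-1}b$, where
$$V_0=a_E-\frac{(1-t)e_2^2}{\alpha_2},\qquad
b=\frac12\begin{pmatrix}e_1-(1-t^2)ce_2/\alpha_2\\ te_2\end{pmatrix},\qquad
G=\begin{pmatrix}\frac{\alpha_1}2-\frac{c^2(1-t^3)}{3\alpha_2}&\frac{ct^2}3\\[2pt] \frac{ct^2}3&\frac{\alpha_2t}2\end{pmatrix}.$$
The bound $V'$ of section 8.1 is obtained by adding $c^2(1-t)^3/(12\alpha_2)$ to $G_{11}$. The resulting gap can be small. For a union with equal sketch sizes, where $A_2$ is nearly a subset of $A_1$ and one third its size, it is about 1.4%.

For two sets of equal size with equal sketches, the worst case is explicit as well. Take $\alpha_i=\sigma_i=1$ and $0<c<1$.

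| Query | No counter, $V_0$ | Worst-case orders, $V_1^*$ | Independent orders, $V_1(\mu_{\rm ind})$ |
|---|---|---|---|
| Union | $2-c$ | $2-c-\dfrac1{1+2c-c^2}$ | $2-c-\dfrac3{3+2c}$ |
| Intersection | $c$ | $c-\dfrac{c^4}{1+c^2}$ | $c-\dfrac{3c^2}{3+2c}$ |

To verify the worst-case column, let $y_i(s)$ be the mass of common items with $u_i\le s$. Let $z(s)$ be the mass of those with both positions at most $s$. Take $\lambda_1=\lambda_2=\lambda$. For the union, $z\le\min(s,c)$ gives
$$R=2-c-2\lambda+\lambda^2\Big(1+2\int_0^1z\Big)\le2-c-2\lambda+\lambda^2(1+2c-c^2).$$
For the intersection and $0\le\lambda\le2$, the bounds $2z\le y_1+y_2$ and $y_i\ge(s-1+c)_+$ give
$$R=c-2\lambda\int_0^1(y_1+y_2)+\lambda^2\Big(1+2\int_0^1z\Big)\le c-2\lambda c^2+\lambda^2(1+c^2).$$
Equality holds for all $\lambda$ when the common items have the same order in both streams and come first (union) or last (intersection). These profiles are symmetric, so their optimal weights have $\lambda_1=\lambda_2$. Minimizing the two quadratics gives the table.

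In this setting, the simple re-weighted intersection estimator of [16] gives asymptotically equal weight to its two components. By the delta method and lemma 3, it agrees to first order with (3) for $\lambda_1=\lambda_2=c/2$. When the common items come last in the same order, its limiting variance is
$$c+\frac{c^2(1-4c+c^2)}4.$$
This exceeds the counter-free value $c$ whenever $c<2-\sqrt3$.

## 9. MULTI-SET OPERATIONS

By theorem 1, $V_0$ is the best risk available without counters. For the union of all the sets,
$$V_0=\sum_Ta_T\min_{i\in T}\sigma_i.$$
It is attained by (3) with $\lambda=0$ and $\psi=1$ on nonempty patterns. Apart from its treatment of the threshold items, this is the long-combination estimator of Cohen and Kaplan [3]. The next theorem describes how far counters improve on this baseline.

**THEOREM 13.** *Assume (P) and $a_E>0$. Then*
$$V_1^*<V_0\qquad\text{and}\qquad V_d(\mu_{\rm ind})\ge\frac{V_0}{(d+1)^2}.$$
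*For each $d$, the constant $(d+1)^2$ is the best one valid for all $m$.*

PROOF. For the first claim, take a maximizing profile. Among the sets that meet $E$ in positive mass, choose $A_i$ with the smallest $\sigma_i$. Then $\Pi_s1_E=0$ for $s<\sigma_i$, so $b_{i0}=\int_0^{\sigma_i}\langle1_E,p_i\rangle\,ds>0$. Hence $b^\top G^{-1}b>0$.

For the second claim, order the thresholds increasingly. Let $P_j$ project onto the functions of $T\cap\{1,\dots,j\}$ that vanish on the empty set, and let $\Delta_j=P_j-P_{j-1}$. On functions of the type, $1-\Pi_s$ is the orthogonal sum of the $\Delta_j$ with $\sigma_j>s$.

Under $\mu_{\rm ind}$, averaging over positions sends $p_i$ to $(s/\sigma_i)1_{A_i}$ for $s<\sigma_i$. For $s\ge\sigma_i$, both functions are annihilated by $1-\Pi_s$. By Jensen's inequality, the integral in (1) is at least
$$\sum_j\int_0^{\sigma_j}\|\Delta_jq(s)\|^2ds,\qquad q(s)=1_E-s\sum_i\frac{\lambda_i(s)}{\sigma_i}1_{A_i}.$$
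The orthonormal Legendre polynomials of degree at most $d$ on $[0,1]$ have squared values $1,3,\dots,2d+1$ at zero. By Cauchy–Schwarz, every polynomial $p$ of degree at most $d$ satisfies the sharp inequality
$$\int_0^\sigma p^2\,ds\ge\frac{\sigma\,p(0)^2}{(d+1)^2}.\tag{11}$$
Apply it to the coordinates of $\Delta_jq$, and use $V_0=\sum_j\sigma_j\|\Delta_j1_E\|^2$.

For sharpness, let the streams be independent permutations of one set, with $\alpha_i=\sigma_i=1$. Then $V_0=1$. Taking $\lambda_i=\lambda/m$ gives
$$R=\int_0^1\Big[(1-s\lambda(s))^2+\frac{s(1-s)}m\lambda(s)^2\Big]ds.\tag{12}$$
Choose $1-s\lambda(s)$ to be extremal in (11). Then $R\to(d+1)^{-2}$ as $m\to\infty$. Adding small private parts of equal size restores (P) and changes $R$ and $V_0$ arbitrarily little. □

Theorem 5 does not require (P). So for exactly identical sets, (12) is the limiting variance of (3) with weights $\hat\lambda_i(s)=\lambda(s/\hat\sigma_{\max})/m$ and $\hat\psi=0$. In units of $n^2/k$, and for $m\ge2$, this gives the following values.

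| Estimator | Limiting variance | As $m\to\infty$ |
|---|---|---|
| Average of running estimates [16], $\lambda=1$ | $\dfrac13+\dfrac1{6m}$ | $1/3$ |
| Same sketches, $\lambda=\dfrac{3m}{2m+1}$ | $\dfrac{m+2}{4m+2}$ | $1/4$ |
| $d$ counters | minimum of (12) | $1/(d+1)^2$ |
| Limit as $d\to\infty$ | $\dfrac{m\ln m-m+1}{(m-1)^2}$ | $0$ |

The last row follows by approximating the pointwise minimizer $\lambda(s)=m/(1+(m-1)s)$ uniformly by polynomials. Sketches that already keep a running variance have $d=2$, so their limit is $1/9$.

## 10. DISCUSSION

The three estimators suit different situations. The estimator $\hat n_{\rm ind}$ is appropriate when the streams are independently shuffled, and $\hat n_{\rm wc}$ when nothing is known about their orders. If insertion order can be retained, $\hat n_{\rm ord}$ learns the weights for the actual profile. Our lower bounds do not cover that enlarged sketch, nor other data structures of the same size.

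All results are first-order limits for fixed $m$ and $d$, with limits in these two parameters taken afterwards. We do not claim exact unbiasedness, and we have not measured finite-sample performance. The output is a cardinality estimate, so the original sketches must be kept for later queries.

### 10.1 Running times

Updating the counters takes $O(d)$ operations per eviction. For $\hat n_{\rm ind}$, only types present in the common sample receive mass, and the integrands in (5) are polynomials between consecutive thresholds. The estimator therefore takes a number of arithmetic operations polynomial in $m$, $d$ and $\sum_ik_i$, including the solution of one linear system of order $md$. It avoids the exponentially many parameters of a multi-set likelihood. The weights of $\hat n_{\rm wc}$ require a concave maximization over profiles. Section 8.2 solves it for two equal sets with one counter each, but we give no efficient algorithm for the general case.

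## 11. CONCLUSION

To first order, a streaming counter measures the hash noise in the prefixes of its stream. This turns the combination of sketches into the least-squares problem (1). Under the assumptions of section 4, that problem gives the optimal risk for every set expression, for independent random orders and for worst-case orders. It also shows that the pseudo-likelihood estimator discards useful information when overlapping, independently shuffled streams have different thresholds, and that a few counters can be worth much more across many streams than on one.
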